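# Optimal basis sizes for score estimation with Nyström kernel exponential families

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many basis points are needed to fit a kernel exponential family to $n$ samples in $\mathbb R^d$. For smoothness $\beta\le\frac12$, Sutherland et al. (2018) showed that $n^\theta\log n$ uniformly chosen points, with $\theta=1/(2\beta+2)$, preserve the convergence rates of score matching. Their rates stop improving at $\beta=\frac12$. Under the same assumptions, we remove the logarithm and reach the minimax rates in Fisher divergence and RKHS norm for every $\beta$. Under a mild further condition, which is automatic on bounded convex domains, a one-pass thinning rule reduces the basis polynomially: for $\beta\le\frac12$ and light tails, $n^{\theta d/(d+2)}$ points suffice. We bound the error jointly in the sample size and the basis size, and prove lower bounds that match up to constants, however the points and coefficients are chosen.

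## 1 INTRODUCTION

We study the trade-off between size and accuracy for exponential family models whose natural parameter lies in a reproducing kernel Hilbert space (RKHS). Sriperumbudur et al. (2017) fit these models by score matching, which requires a linear system with $nd$ unknowns. Sutherland et al. (2018) restricted the solution to kernel derivatives at $m$ random sample points. Their main result (Theorem 2 there) concerns a true parameter of smoothness $\beta$. With $b=\min(\beta,\frac12)$, it shows that $m=\Omega(n^{1/(2b+2)}\log n)$ points give Fisher divergence $O_p(n^{-(2b+1)/(2b+2)})$ and squared RKHS error $O_p(n^{-b/(b+1)})$.

Training time is quadratic in $m$, so the smallest adequate $m$ matters. We improve that theorem in three ways.

1. **Same assumptions, stronger conclusions.** The logarithm is unnecessary, even for the original estimator. Iterating the regularization replaces $b$ by $\beta$ in both rates, and $\sqrt n$ points always suffice for the Fisher rate.
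2. **Polynomially fewer points.** We scan the data and keep each point with probability equal to its squared distance from the points already kept, capped at one. Under a condition on the domain, kernel and base density, the roughly $N^{d/(d+2)}$ survivors of a scan of length $N$ have guarantees at least as good as those for $N$ uniform points. Heavy tails give an intermediate exponent.
3. **Optimality.** Under that condition, no other choice of points or coefficients improves our worst-case bounds by more than a constant factor.

Section 2 reviews the setting and earlier work, Section 3 defines the estimator, and Section 4 states the guarantees. Full proofs are in the appendices.

## 2 SCORE MATCHING AND KERNEL APPROXIMATION

### 2.1 Kernel exponential families

Let $\mathcal H$ be an RKHS on an open set $\Omega\subseteq\mathbb R^d$, with kernel $k$ and norm $\|\cdot\|$. Write $k_x=k(x,\cdot)$, and $\partial_ik_x$ for its derivative in $x_i$. Given a base density $q_0$, the kernel exponential family consists of the densities $p_f\propto e^fq_0$ with $f\in\mathcal H$ (Canu and Smola, 2006).

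We observe $X_1,\dots,X_n$ i.i.d. from $p_0=p_{f_0}$. The Fisher divergence from $p_0$ to $p_f$ is

$$J(f)=\tfrac12\,\mathbb E|\nabla f(X)-\nabla f_0(X)|^2=\tfrac12\|C^{1/2}(f-f_0)\|^2,\qquad C=\mathbb E\sum_{i=1}^d\partial_ik_X\otimes\partial_ik_X .$$

Score matching (Hyvärinen, 2005) estimates it, up to an additive constant, by $\hat J(f)=\frac12\langle f,\hat Cf\rangle+\langle f,\hat\xi\rangle$, where

$$\hat C=\frac1n\sum_{a,i}\partial_ik_{X_a}\otimes\partial_ik_{X_a},\qquad \hat\xi=\frac1n\sum_{a,i}\Big(\partial_i^2k_{X_a}+\partial_i\log q_0(X_a)\,\partial_ik_{X_a}\Big).$$

We say that $f_0$ has smoothness $\beta\ge0$ if it lies in the range of $C^\beta$. Throughout, $\theta=1/(2\beta+2)$.

### 2.2 Choosing a Nyström basis

**Uniform and leverage score sampling.** For regression, Rudi et al. (2015) bound the sufficient basis size by a maximal or average effective dimension, times a logarithm. Lin and Cevher (2020) and Wang and Wang (2026) cover general spectral regularizers and smoother targets. These are the closest analogues of our bounds for uniform sampling.

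**Distance-based sampling.** Zhang et al. (2008) relate the Nyström error on the kernel matrix to quantization error. Oglic and Gärtner (2017) choose the basis by the $k$-means++ rule of Arthur and Vassilvitskii (2007). Our selection rule is the online facility location algorithm of Meyerson (2001), with squared distances as in Liberty et al. (2016). Our contribution is its analysis for score matching.

**Adaptive sampling.** Tracking the expected one-step decrease of a residual is familiar from randomly pivoted Cholesky (Chen et al., 2025) and stochastic subspace correction (Griebel and Oswald, 2018). The resulting recursions are those of greedy approximation (DeVore and Temlyakov, 1996). Fang et al. (2026) obtain interpolation rates for randomly pivoted Cholesky, with a logarithmic loss, under assumed eigenvalue decay. Combining a covering with random sampling to gain in the exponent is also the idea behind Makovoz (1996).

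### 2.3 Prior guarantees for kernel score estimation

When all $n$ points are retained, suitable spectral regularizers attain Fisher divergence $n^{-(2\beta+1)\theta}$ and squared RKHS error $n^{-2\beta\theta}$ (Sriperumbudur et al., 2017; Zhou et al., 2020). Zhou et al. also formulate Nyström versions of these estimators. Yuan et al. (2026) analyze an estimator with random centers that fits each coordinate of the score separately, and so need not return a member of the family.

For Nyström kernel exponential families, we know of no guarantee on the basis size beyond that of Sutherland et al. (2018), and of no lower bound.

## 3 A THINNED NYSTRÖM ESTIMATOR

**Selecting the points.** Fix an integer $1\le N\le n/3$. Starting from $Y_0=\emptyset$, form $Y_{j+1}$ by adding $X_{j+1}$ to $Y_j$ with probability $\pi_j(X_{j+1})$. We consider two rules:

$$\text{plain: }\ \pi_j(x)=1,\qquad\qquad \text{thinned: }\ \pi_j(x)=\min\{1,\operatorname{dist}(x,Y_j)^2\},\quad\pi_0=1 .$$

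Draw $M$ uniformly from $\{2N,\dots,3N-1\}$, independently of everything else, and stop after $M$ steps. Set $Y=Y_M$, $m=|Y|$, and

$$\mathcal H_Y=\operatorname{span}\{k_y,\ \partial_1k_y,\dots,\partial_dk_y:\ y\in Y\}.$$

The plain rule is uniform subsampling. The thinned rule takes $O(Nmd)$ time and evaluates no kernels.

**Fitting the coefficients.** We apply iterated Tikhonov regularization (Engl et al., 1996), using all $n$ samples. With $\hat f^{(0)}=0$, let

$$\hat f^{(s)}=\operatorname*{argmin}_{f\in\mathcal H_Y}\ \hat J(f)+\tfrac\lambda2\|f-\hat f^{(s-1)}\|^2,\qquad s=1,\dots,t,\tag{1}$$

and return $\hat f=\hat f^{(t)}$.

**Theorem 1.** *Let $(y_a)$ list the $m(d+1)$ functions spanning $\mathcal H_Y$. Define $B_{(b,i),a}=\partial_iy_a(X_b)$, $G_{aa'}=\langle y_a,y_{a'}\rangle$ and $(h_Y)_a=\langle\hat\xi,y_a\rangle$. Then $\hat f^{(s)}=\sum_a\alpha^{(s)}_ay_a$, where $\alpha^{(0)}=0$ and*

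$$\alpha^{(s)}=\big(\tfrac1nB^{\mathsf T}B+\lambda G\big)^\dagger\big(\lambda G\alpha^{(s-1)}-h_Y\big).$$

The case $t=1$ is due to Sutherland et al. (2018). All iterations share one matrix, so training still takes $O(nm^2d^3)$ time, and only $Y$ and the coefficients are needed afterwards.

## 4 THEORY

Appendix A.2 lists our assumptions. Assumptions (A)–(C) follow from those of Sutherland et al. (2018). Assumption (D) is used only for thinning. It asks for a convex or similarly regular domain, bounded mixed second derivatives of $k_x$, and a tail bound $\int_{|x|>r}q_0=O(r^{-\nu})$ for some $\nu>0$. It involves neither $f_0$ nor the spectrum of $C$. Define

$$\gamma=\begin{cases}1&\text{(plain rule)},\\[2pt] \dfrac{d}{d+\min(\nu,2)}&\text{(thinned rule)},\end{cases}\qquad \sigma=\gamma\min(2\beta,1)+(1-\gamma)\min(2\beta,2).$$

**Theorem 2.** *Assume (A)–(C), and for the thinned rule also (D). Fix an integer $t\ge\beta+\frac12$ and take $\lambda\asymp\max(n^{-\theta},1/N)$. Then $\mathbb E\,m=O(N^\gamma)$, and*

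$$\|\hat f-f_0\|^2=O_p\Big(n^{-\frac{\beta}{\beta+1}}+N^{-\sigma}\Big),\qquad J(\hat f)=O_p\Big(n^{-\frac{2\beta+1}{2\beta+2}}+N^{-1-\sigma}\Big).$$

*The first rate also holds for both KL divergences between $p_0$ and $p_{\hat f}$, for the squared Hellinger distance, and for the squared $L^r$ distance whenever $q_0\in L^r$, $1\le r\le\infty$.*

*If $\beta\le\frac12$, the functions $k_y$ may be omitted from the basis, and (1) may be solved over any finite-dimensional space containing the remaining ones.*

**Corollary 1.** *Theorem 2 of Sutherland et al. (2018) holds for their unchanged estimator with $m=\Omega(n^{1/(2b+2)})$, without the logarithm.*

By Theorem 2, the full-data rates are reached with an expected number of points of order

$$n^{\gamma\theta(2\beta+1)/(1+\sigma)}\quad\text{for }J,\qquad\qquad n^{2\gamma\theta\beta/\sigma}\quad\text{for the RKHS norm }(\beta>0).\tag{2}$$

Both equal $n^{\gamma\theta}$ when $\beta\le\frac12$. The table compares the results for $J$, with $\nu>2$.

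| $\beta$ | Earlier rate | Earlier $m$ | Our rate | $m$, plain | $m$, thinned |
|---|---|---|---|---|---|
| $0$ | $n^{-1/2}$ | $n^{1/2}\log n$ | $n^{-1/2}$ | $n^{1/2}$ | $n^{d/(2d+4)}$ |
| $1/2$ | $n^{-2/3}$ | $n^{1/3}\log n$ | $n^{-2/3}$ | $n^{1/3}$ | $n^{d/(3d+6)}$ |
| $1$ | $n^{-2/3}$ | $n^{1/3}\log n$ | $n^{-3/4}$ | $n^{3/8}$ | $n^{3d/(8d+24)}$ |
| $\to\infty$ | $n^{-2/3}$ | $n^{1/3}\log n$ | $\to n^{-1}$ | $\to n^{1/2}$ | $\to n^{d/(2d+6)}$ |

For example, with $d=2$ and $\beta=1$, the error falls from $n^{-2/3}$ to $n^{-3/4}$ while the basis shrinks from $n^{1/3}\log n$ to $n^{3/20}$ points.

We next show that these bounds are sharp. Call $f$ an *$m$-point function* if it is a finite linear combination of $k_y$ and its derivatives in $y$, of any order, at $m$ points of $\Omega$. The points need not be samples.

**Theorem 3.** *Fix $d$, $\beta\ge0$ and $\nu\in(0,\infty)\setminus\{2\}$, and let $\gamma,\sigma$ be as for the thinned rule. There are $c>0$ and values of the constants in (A)–(D) for which the following statements hold. A model is a triple $(k,q_0,f_0)$ on $\mathbb R^d$ satisfying (A)–(D) with those constants.*

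*(i) For every integer $m_0\ge1$ there is a model in which, for all $m\ge m_0$, every $m$-point function $f$ satisfies*

$$\|f-f_0\|^2\ge \frac{c}{\ell}\,m^{-\sigma/\gamma},\qquad J(f)\ge\frac c\ell\,m^{-(1+\sigma)/\gamma},\qquad \ell=\Big(1+\log\frac m{m_0}\Big)^{3(d+\nu)+2}.$$

*(ii) For every $n$ and every $\mathcal H$-valued estimator $\tilde f$, which may depend on $k$ and $q_0$, there is a model in which, with probability at least $1/7$,*

$$\|\tilde f-f_0\|^2\ge c\,n^{-\frac\beta{\beta+1}},\qquad J(\tilde f)\ge c\,n^{-\frac{2\beta+1}{2\beta+2}}.$$

*(iii) There is a model in which, for every $m$, with probability at least $1/2$ every $m$-point function based on $X_1,\dots,X_m$ satisfies $J(f)\ge c\,m^{-2\beta-1}/\log^2(2m)$.*

Take $m_0=m$ in (i), so that $\ell=1$. Theorems 2 and 3 then identify the best worst-case error, in probability, achievable with $n$ samples and $m$ basis points:

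$$J\asymp n^{-\frac{2\beta+1}{2\beta+2}}+m^{-(1+\sigma)/\gamma},\qquad\qquad \|\cdot\|^2\asymp n^{-\frac\beta{\beta+1}}+m^{-\sigma/\gamma}.$$

In particular, the basis sizes in (2) are necessary. Taking $m_0=1$ shows that a single fixed model already forces the exponents of $m$. Letting $\nu\downarrow0$ shows that the exponents of the plain rule are optimal under (A)–(C) alone. By (iii), uniform sampling needs $n^\theta$ points up to logarithms even under (D), so the polynomial saving for $\beta\le\frac12$ requires a different selection rule.

**Proof outline.** Let $r$ be the residual of a fixed function after projection onto the current basis. Adding a point $x$ decreases $\|r\|^2$ by at least a constant times $|\nabla r(x)|^2/\pi_j(x)$. The point is kept with probability $\pi_j(x)$, so the two factors cancel. The expected decrease is therefore at least a constant times $\|C^{1/2}r\|^2$, with or without thinning.

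Summing these decreases controls the approximation error without operator concentration inequalities, which were the source of the logarithm. For $\beta>\frac12$, integration by parts bounds $\|Cr\|$ by the values of $r$, and the basis functions $k_y$ yield a further gain. A deterministic stability bound transfers these estimates to $\hat f$.

**Remarks.** The choice $N\asymp\sqrt n$ gives the optimal Fisher rate for every $\beta$, although $\lambda$ still depends on $\beta$. Our constants depend polynomially on the inverse failure probability, whereas the finite-sample bound of Sutherland et al. depends on it logarithmically. Optimality is claimed for $J$ and the RKHS norm, in the worst case over kernels. A particular kernel may need fewer points, and we do not claim that the rates in the other distances are optimal.

## 5 CONCLUSION

Score matching already requires a twice differentiable feature map. That regularity makes nearby basis points largely redundant, and a one-pass rule removes the redundancy. Combined with iterated regularization, the rule attains the optimal trade-off between sample size, basis size and error at every smoothness level.

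# Appendices

Appendix A fixes notation and assumptions. Appendices B, C and D prove Theorems 1, 2 and 3, respectively.

## A Preliminaries

### A.1 Notation

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for RKHS and operator norms. We write $C_\lambda=C+\lambda I$, $\hat C_\lambda=\hat C+\lambda I$ and $\xi=\mathbb E\hat\xi$. Derivatives are reproduced by $\partial_if(x)=\langle f,\partial_ik_x\rangle$.

The constants in $\lesssim$, $\asymp$, $O$ and $O_p$ depend only on $d$, $\beta$, $t$, the constants in the assumptions, and those in the choice of $\lambda$. For $O_p$ they also depend on the failure probability, and for the $L^r$ bound on $\|q_0\|_{L^r}$.

### A.2 Assumptions

**(A)** The map $x\mapsto k_x$ is twice continuously differentiable from $\Omega$ to $\mathcal H$, and $\|k_x\|,\|\partial_ik_x\|,\|\partial_i^2k_x\|\le\kappa$.

**(B)** $q_0$ is a positive $C^1$ density with $|\partial_i\log q_0|\le Q$. Also, $q_0(x)\|\partial_ik_x\|\to0$ as $x$ approaches any point of $\partial\Omega$.

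**(C)** $p_0=p_{f_0}$, where $f_0=C^\beta u_0$ and $\|u_0\|\le R$.

**(D)** Any $x,y\in\Omega$ are joined by a path in $\Omega$ of length at most $c_\Omega|x-y|$. We have $\|\partial_i\partial_jk_x\|\le\kappa$ for all $i,j$. For some $\nu\in(0,\infty)\setminus\{2\}$ and all $r>0$, we have $\int_{|x|>r}q_0\le Tr^{-\nu}$.

Under (A)–(C) we have $\|C\|\le d\kappa^2$, $\|f_0\|\le R(d\kappa^2)^\beta$ and $p_0\asymp q_0$.

Sutherland et al. assume that the second-order kernel derivatives extend continuously to the closure of the domain. On a bounded convex domain, their assumptions therefore imply (D) with any $\nu>2$. For a translation-invariant kernel on $\mathbb R^d$, the mixed derivative bound follows from (A), Bochner's theorem and $2\omega_i^2\omega_j^2\le\omega_i^4+\omega_j^4$, so only the tail bound is new. Tails with exponent exactly $2$ satisfy (D) for every $\nu<2$.

### A.3 Integration by parts

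**Lemma 1.** *Under (A)–(C), $\xi=-Cf_0$, and $\|Cr\|\lesssim\int|r|\,p_0$ for all $r\in\mathcal H$.*

*Proof.* Let $u\in\mathcal H$, and let $r$ be an element of $\mathcal H$ or the constant $1$. The function $F_i=r\,p_0\,\partial_iu$ is $C^1$ and tends to zero at $\partial\Omega$. Both $F_i$ and $\partial_iF_i$ are bounded by multiples of $p_0$, so both are integrable on almost every line parallel to the $i$th axis.

Such a line meets $\Omega$ in a union of open intervals. On each, $F_i$ has limit zero at both ends: by (B) at a finite end, and by integrability of $F_i$ and $\partial_iF_i$ at an infinite one. Fubini's theorem gives $\int_\Omega\partial_iF_i=0$. Summing over $i$,

$$\int\nabla r\cdot\nabla u\;p_0=-\int r\,(\mathcal Lu)\,p_0,\qquad \mathcal Lu=\sum_i\big(\partial_i^2u+\partial_i\log p_0\;\partial_iu\big).$$

For $r=1$ this reads $\langle u,\xi+Cf_0\rangle=0$. For $r\in\mathcal H$ the left side is $\langle Cr,u\rangle$, and $|\mathcal Lu|\le d\kappa(1+Q+\kappa\|f_0\|)\|u\|$. ∎

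## B Form of the solution (Theorem 1)

The objective in (1) is strongly convex on $\mathcal H_Y$, so it has a unique minimizer. Substituting $f=\sum_a\alpha_ay_a$ shows that the coefficient vectors of this minimizer are exactly the solutions of

$$\big(\tfrac1nB^{\mathsf T}B+\lambda G\big)\alpha=\lambda G\alpha^{(s-1)}-h_Y .$$

The system is therefore consistent, and the pseudo-inverse returns a solution. ∎

## C Convergence of the estimator (Theorem 2)

### C.1 Decomposition

The population iterates over all of $\mathcal H$ are $g_s=(I-\lambda^sC_\lambda^{-s})f_0$. They are deterministic, $g_0=0$, $\|g_s\|\le\|f_0\|$, and each has the form $C^\beta u$ with $\|u\|\le R$. Since $\xi=-Cf_0$,

$$Cg_s+\xi+\lambda(g_s-g_{s-1})=0.\tag{3}$$

**Lemma 2.** *Solve (1) over any finite-dimensional space $V\subseteq\mathcal H$, and let $P$ be the orthogonal projection onto a subspace of $V$. Put $\chi=0$ if that subspace is $V$, and $\chi=1$ otherwise. Define $r^{(s)}=(I-P)g_s$, $\Gamma=1+\|\hat C-C\|/\lambda$, and*

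$$\mathcal E=\frac{\|\hat\xi-\xi\|+\|\hat C-C\|\,\|f_0\|}{\sqrt\lambda}+\max_{s\le t}\|C^{1/2}r^{(s)}\|+2\chi\sqrt\lambda\,\max_{s\le t}\|r^{(s)}\| .$$

*Then, for $\alpha\in\{0,\frac12\}$ and $t\ge\beta+\frac12$,*

$$\|C^\alpha(\hat f-f_0)\|\le t\,\Gamma^t\lambda^{\alpha-1/2}\,\mathcal E+\|C^\alpha r^{(t)}\|+R\lambda^{\alpha+\beta}.$$

*Proof.* Let $w_s=\hat f^{(s)}-Pg_s\in V$ and $\|w\|_\lambda=\|C_\lambda^{1/2}w\|$. Optimality in (1) makes $\hat C\hat f^{(s)}+\hat\xi+\lambda(\hat f^{(s)}-\hat f^{(s-1)})$ orthogonal to $V$. Subtract (3) and take the inner product with $w_s$:

$$\langle w_s,\hat C_\lambda w_s\rangle=\lambda\langle w_s,w_{s-1}\rangle-\langle w_s,\hat\xi-\xi+(\hat C-C)Pg_s\rangle+\langle w_s,Cr^{(s)}\rangle+\lambda\langle w_s,r^{(s)}-r^{(s-1)}\rangle .$$

The last term vanishes when $\chi=0$. By Cauchy–Schwarz, the right side is at most $\|w_s\|_\lambda(\|w_{s-1}\|_\lambda+\mathcal E)$.

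For the left side, $C_\lambda\preceq\hat C_\lambda+\|\hat C-C\|I\preceq\Gamma\hat C_\lambda$. Hence $\|w_s\|_\lambda\le\Gamma(\|w_{s-1}\|_\lambda+\mathcal E)$. As $w_0=0$, we get $\|w_t\|_\lambda\le t\Gamma^t\mathcal E$.

Finally, $\hat f-f_0=w_t-r^{(t)}-\lambda^tC_\lambda^{-t}f_0$. We have $\|C^\alpha w_t\|\le\lambda^{\alpha-1/2}\|w_t\|_\lambda$. We also have $x^{\alpha+\beta}\lambda^t(x+\lambda)^{-t}\le\lambda^{\alpha+\beta}$ for $x\ge0$, because $\alpha+\beta\le t$. ∎

The lemma is deterministic, so $V$ and $P$ may depend on the data.

### C.2 Probabilistic inequalities

For the analysis, run the scan for $3N$ steps. Let $\mathcal F_j$ be its history through step $j$, let $P_j$ be the projection onto $\mathcal H_{Y_j}$, and let $\varepsilon_j=\int\pi_j\,p_0$. The $\varepsilon_j$ are positive and nonincreasing.

**Lemma 3 (Number of points).** *$\mathbb E|Y_{3N}|\lesssim N^\gamma$ and $\mathbb E\,\varepsilon_N\lesssim N^{\gamma-1}$.*

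*Proof.* The second bound follows from the first, since $N\,\mathbb E\varepsilon_N\le\sum_{j<N}\mathbb E\varepsilon_j=\mathbb E|Y_N|$. The first is trivial for the plain rule.

For the thinned rule, take any finite partition of $\Omega$. Each cell $A$ has at most one first kept point. Later arrivals in $A$ are kept with probability at most $\min(1,\operatorname{diam}(A)^2)$. Thus

$$\mathbb E|Y_{3N}|\le\sum_A\Big(1+3N\,p_0(A)\min\big(1,\operatorname{diam}(A)^2\big)\Big).\tag{4}$$

Let $S_0=\{|x|\le1\}$ and $S_i=\{2^{i-1}<|x|\le2^i\}$, so that $p_0(S_i)\lesssim2^{-i\nu}$. Let $i_*$ be the largest integer with $2^{i_*(d+\nu)}\le N$. For $i\le i_*$, cut $S_i$ by a grid of mesh $h_i=(2^{i(d+\nu)}/N)^{1/(d+2)}\le1$. The contribution of $S_i$ to (4) is at most a constant times

$$(2^i/h_i)^d+N2^{-i\nu}h_i^2=2\,N^{\frac d{d+2}}\,2^{\frac{id(2-\nu)}{d+2}} .$$

These terms are geometric in $i$. Their sum is $O(N^{d/(d+2)})$ if $\nu>2$, and $O(N^{d/(d+\nu)})$ if $\nu<2$. The rest of $\Omega$, taken as one cell, contributes $O(1+N2^{-i_*\nu})=O(N^{d/(d+\nu)})$. ∎

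Now fix a deterministic $g\in\mathcal H$, and write

$$r_j=(I-P_j)g,\qquad a_j=\|r_j\|^2,\qquad D_j=\mathbb E[a_j-a_{j+1}\mid\mathcal F_j].$$

**Lemma 4 (One-step decrease).** *For $\frac12\le\alpha\le1$,*

$$\|C^\alpha r_j\|^2\lesssim\varepsilon_j^{2\alpha-1}D_j .$$

*For $\alpha=\frac12$, this also holds when the functions $k_y$ are omitted from the basis.*

*Proof.* We first show that, for a constant $L$ and all $x\in\Omega$,

$$\sum_i\|(I-P_j)\partial_ik_x\|^2\le L\,\pi_j(x),\qquad\|(I-P_j)k_x\|\le L\,\pi_j(x).\tag{5}$$

If $\pi_j(x)=1$, this follows from (A). Otherwise $\pi_j(x)=|x-y|^2$ for some $y\in Y_j$. Join $y$ to $x$ by a path as in (D). At every point $z$ of the path, $\|\partial_ik_z-\partial_ik_y\|\le\sqrt d\,\kappa c_\Omega|x-y|$. Taking $z=x$ gives the first bound, without using $k_y$. Integrating along the path gives

$$\Big\|k_x-k_y-\sum_i(x_i-y_i)\partial_ik_y\Big\|\le d\kappa c_\Omega^2|x-y|^2,$$

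which proves the second.

Let $\Pi_x$ be the projection onto the orthogonal complement of $\mathcal H_{Y_j}$ in $\mathcal H_{Y_j\cup\{x\}}$. Keeping $x$ decreases $a_j$ by $\|\Pi_xr_j\|^2$, so

$$D_j=\int\pi_j(x)\,\|\Pi_xr_j\|^2\,p_0(x)\,dx .$$

Since $r_j\perp\mathcal H_{Y_j}$, we have $\partial_ir_j(x)=\langle\Pi_xr_j,(I-P_j)\partial_ik_x\rangle$ and $r_j(x)=\langle\Pi_xr_j,(I-P_j)k_x\rangle$. By (5),

$$|\nabla r_j(x)|^2\le L\,\pi_j(x)\|\Pi_xr_j\|^2,\qquad|r_j(x)|\le L\,\pi_j(x)\|\Pi_xr_j\| .$$

Integrating the first inequality gives $\|C^{1/2}r_j\|^2\le LD_j$. The second, with Lemma 1 and Cauchy–Schwarz, gives $\|Cr_j\|^2\lesssim\varepsilon_jD_j$. For intermediate $\alpha$, Hölder's inequality in the spectral decomposition of $C$ gives

$$\|C^\alpha r_j\|\le\|C^{1/2}r_j\|^{2-2\alpha}\|Cr_j\|^{2\alpha-1}.\qquad∎$$

**Lemma 5 (Approximation error).** *If $g=C^\beta u$ with $\|u\|\le R$, then*

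$$\mathbb E\|r_M\|^2\lesssim N^{-\sigma},\qquad\mathbb E\|C^{1/2}r_M\|^2\lesssim N^{-1-\sigma}.$$

*For $\beta\le\frac12$, the functions $k_y$ are not needed.*

*Proof.* We use the following fact about nonnegative sequences, for $c,p>0$:

$$x_{j+1}\le x_j-c\,x_j^{1+p}\ \text{ for }0\le j<N\quad\Longrightarrow\quad x_N\le(cpN)^{-1/p}.\tag{6}$$

Indeed, while the terms are positive, convexity of $x\mapsto x^{-p}$ gives $x_{j+1}^{-p}\ge x_j^{-p}+cp$.

We claim that $\mathbb Ea_{2N}\lesssim N^{-\sigma}$. For $\beta=0$ this is immediate. For the other cases, note that $a_j=\langle r_j,g\rangle$ and that $a_j$ is nonincreasing.

*Case $0<\beta\le\frac12$.* Hölder's inequality and Lemma 4 with $\alpha=\frac12$ give

$$a_j\le R\|C^\beta r_j\|\le R\|r_j\|^{1-2\beta}\|C^{1/2}r_j\|^{2\beta}\lesssim a_j^{1/2-\beta}D_j^\beta .$$

Hence $D_j\gtrsim a_j^{1+1/(2\beta)}$. By Jensen's inequality, (6) applies to $x_j=\mathbb Ea_j$ with $p=1/(2\beta)$. So $\mathbb Ea_{2N}\le\mathbb Ea_N\lesssim N^{-2\beta}=N^{-\sigma}$.

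*Case $\beta>\frac12$.* Let $\alpha=\min(\beta,1)$. For $j\ge N$, Lemma 4 gives

$$a_j^2\le\|C^{\beta-\alpha}u\|^2\,\|C^\alpha r_j\|^2\lesssim\varepsilon_N^{2\alpha-1}D_j .$$

By conditional Jensen, (6) applies to $x_j=\mathbb E[a_{N+j}\mid\mathcal F_N]$ with $p=1$. It gives $\mathbb E[a_{2N}\mid\mathcal F_N]\lesssim\varepsilon_N^{2\alpha-1}/N$. Since $0<2\alpha-1\le1$, concavity and Lemma 3 yield

$$\mathbb Ea_{2N}\lesssim N^{-1-(1-\gamma)(2\alpha-1)}=N^{-\sigma}.$$

This proves the claim. The first bound of the lemma follows because $M\ge2N$. For the second, $M$ is uniform and independent of the scan, so Lemma 4 gives a telescoping sum:

$$\mathbb E\|C^{1/2}r_M\|^2\lesssim\frac1N\sum_{j=2N}^{3N-1}\mathbb ED_j\le\frac{\mathbb Ea_{2N}}N .\qquad∎$$

### C.3 Final bound

*Proof of Theorem 2.* Lemma 3 bounds $\mathbb E\,m$. Both $\hat\xi$ and $\hat C$ are averages of bounded i.i.d. elements of a Hilbert space, using the Hilbert–Schmidt norm for $\hat C$. Therefore

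$$\mathbb E\|\hat\xi-\xi\|^2\le\frac{d^2\kappa^2(1+Q)^2}n,\qquad\mathbb E\|\hat C-C\|^2\le\frac{d^2\kappa^4}n .$$

As $\lambda\gtrsim n^{-1/2}$, we have $\Gamma=O_p(1)$.

Apply Lemma 2 with $V=\mathcal H_Y$ and $P=P_M$, and apply Lemma 5 to each of $g_1,\dots,g_t$. Markov's inequality gives $\mathcal E^2=O_p\big((n\lambda)^{-1}+N^{-1-\sigma}\big)$, and then

$$J(\hat f)=O_p\Big(\frac1{n\lambda}+N^{-1-\sigma}+\lambda^{2\beta+1}\Big),\qquad\|\hat f-f_0\|^2=O_p\Big(\frac1{n\lambda^2}+\frac{N^{-1-\sigma}}\lambda+N^{-\sigma}+\lambda^{2\beta}\Big).$$

Substituting $\lambda\asymp\max(n^{-\theta},1/N)$ and using $\sigma\le2\beta$ gives the stated rates.

If $\beta\le\frac12$, let $P$ project onto the span of the $\partial_ik_y$, $y\in Y$, and let $V$ be any finite-dimensional space containing it. Lemma 5 still applies. The additional term in $\mathcal E^2$ is $O_p(\lambda N^{-2\beta})=O_p(\lambda^{2\beta+1})$, which changes neither rate.

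For the remaining distances, put $\eta=2\kappa\|\hat f-f_0\|=O_p(1)$. Then $|\log(p_{\hat f}/p_0)|\le\eta$ everywhere, so $\|p_{\hat f}-p_0\|_{L^r}\le(e^\eta-1)\|p_0\|_{L^r}$. Both $\chi^2$ divergences are at most $(e^\eta-1)^2$, and they dominate the KL divergences and the squared Hellinger distance. ∎

*Proof of Corollary 1.* Assumption (C) holds with $b$ in place of $\beta$, after adjusting $R$. Since $\hat J$ is symmetric in the samples, we may take the random $m$-subset to be $X_1,\dots,X_m$. Apply the last part of Theorem 2 with the plain rule, $t=1$, $N=\lfloor m/3\rfloor$, $\lambda=n^{-1/(2b+2)}$, and $V=\operatorname{span}\{\partial_ik_{X_a}:a\le m,\ i\le d\}$. ∎

## D Lower bounds (Theorem 3)

### D.1 Kernels built from bumps

Let $\tau=d+\nu$, and let $\rho$ be the density on $\mathbb R^d$ proportional to $(1+|x|^2)^{-\tau/2}$. It has bounded score and tail exponent $\nu$.

Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$. The *bump* on a cube $x_0+(0,h)^d$, with $h\le1$, is $h^2\phi((x-x_0)/h)$. Its derivatives of order at most two are bounded independently of $h$. The *energy* of a function $\varphi$ is $\int|\nabla\varphi|^2\rho$.

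Let $\phi_l$ be bounded multiples of bumps on a locally finite family of disjoint cubes. Let $v_l$ be vectors of norm at most $\sqrt2$ in a Hilbert space. The feature map $x\mapsto\sum_l\phi_l(x)v_l$ defines a smooth kernel satisfying the derivative bounds in (A) and (D). We identify its RKHS with the closed span of the $v_l$. Because the supports are disjoint, **every $m$-point function lies in the span of at most $m$ of the $v_l$.**

Given $f_0\in\mathcal H$ of bounded norm, choose $q_0\propto\rho e^{-f_0}$. Then $p_0=\rho$, Assumptions (B) and (D) hold with uniform constants, and

$$C=\sum_l\operatorname{energy}(\phi_l)\;v_l\otimes v_l .$$

We use this choice in parts (i) and (iii). Below, the vectors $e_l$, $z_j$ and $z$ are orthonormal.

### D.2 Approximation lower bound: part (i)

**Placing the bumps.** For $j\ge1$ let $K_j=2^jm_0$. Set $s_j=1$ if $\nu>2$, and $s_j=K_j^{1/d}$ if $\nu<2$. The cubes $s_j\big((j,j+1)\times(0,1)^{d-1}\big)$ are disjoint. The $j$th contains $K_j$ disjoint cubes of side $h_j=s_j/\lceil K_j^{1/d}\rceil\le1$, which we index by a set $I_j$. Each of their bumps has energy at least a constant times

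$$h_j^{d+2}(js_j)^{-\tau}\asymp j^{-\tau}K_j^{-1/\gamma}.$$

Scale these bumps down so that each has energy exactly

$$\mu_j=c_0\,j^{-\tau}K_j^{-1/\gamma}.$$

Since $\tau>1$ and $\gamma<1$, we can choose $c_0$, independently of $m_0$, so that $\sum_jK_j\mu_j\le\frac14$.

**Choosing the kernel and the target.** We construct $(v_l)$ and $f_0$ satisfying (C) with $R=2$, together with two properties:

$$K_j\langle f_0,e_l\rangle^2\gtrsim j^{-2-2\tau}K_j^{-\sigma/\gamma}\qquad(l\in I_j),\tag{7}$$

$$\langle g,Cg\rangle\ge\frac{\mu_j}2\sum_{l\in I_j}\langle g,e_l\rangle^2\qquad(g\in\mathcal H,\ j\ge1).\tag{8}$$

*Case $\beta\le1$.* Let $v_l=e_l+z_j$ for $l\in I_j$. Every $g\in\mathcal H$ satisfies $\langle g,z_j\rangle=\sum_{l\in I_j}\langle g,e_l\rangle$, because every $v_l$ does. Hence

$$\sum_{l\in I_j}\langle g,v_l\rangle^2=\sum_{l\in I_j}\langle g,e_l\rangle^2+(K_j+2)\langle g,z_j\rangle^2,$$

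which gives (8). In each block, choose an eigenvector $\psi_j$ of $C$, with eigenvalue $\Lambda_j$, as follows.

- If $\beta\le\frac12$, take $\psi_j=K_j^{-1/2}\sum_{l\in I_j}\pm v_l$, with equally many signs of each kind. Then $\Lambda_j=\mu_j$.
- If $\frac12<\beta\le1$, take $\psi_j=K_j^{-1}\sum_{l\in I_j}v_l$. Then $\Lambda_j=(K_j+1)\mu_j$.

The $\psi_j$ are orthogonal and $\|\psi_j\|^2\le2$. So $f_0=\sum_jj^{-1}\Lambda_j^\beta\psi_j$ satisfies (C) with $R=2$.

In the first subcase, the left side of (7) equals $j^{-2}\mu_j^{2\beta}$, and $\sigma=2\beta$. In the second, it is at least $j^{-2}(K_j\mu_j)^{2\beta}/K_j$, and $\sigma=\gamma+2\beta(1-\gamma)$. Both give (7).

*Case $\beta>1$.* Let $v_l=e_l+z$ for all $l$, and put $\zeta_j=\mu_j/(1-\mu_j)$, so that $\sum_jK_j\zeta_j\le\frac13$. Add one more multiple of a bump, on $(0,1)^d$, with vector $v_*=z$ and energy $\mu_*=1-\sum_jK_j\zeta_j\in[\frac23,1]$. Define

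$$f_0=z+\sum_j\zeta_j\sum_{l\in I_j}e_l .$$

Since $\mu_j(1+\zeta_j)=\zeta_j$,

$$Cf_0=\mu_*z+\sum_j\zeta_j\sum_{l\in I_j}(e_l+z)=f_0 .$$

Thus (C) holds with $u_0=f_0$, whose norm is at most $2$. Property (7) follows from $K_j\zeta_j^2\ge K_j\mu_j^2$ and $\sigma=2-\gamma$. For (8), use $\mu_*\ge K_j\mu_j$:

$$\langle g,Cg\rangle\ge\mu_j\sum_{l\in I_j}\Big(\langle g,z\rangle^2+\langle g,e_l+z\rangle^2\Big)\ge\frac{\mu_j}2\sum_{l\in I_j}\langle g,e_l\rangle^2 .$$

**Conclusion.** Let $f$ be an $m$-point function with $m\ge m_0$, and let $j\ge1$ be the least index with $K_j\ge2m$. Then $K_j<4m$ and $j\le2+\log_2(m/m_0)$.

At least half of the vectors $v_l$, $l\in I_j$, are unused by $f$, and $\langle f,e_l\rangle=0$ for those $l$. By (7),

$$\|f-f_0\|^2\ge\sum_{l\in I_j}\langle f-f_0,e_l\rangle^2\gtrsim j^{-2-2\tau}m^{-\sigma/\gamma}.$$

By (8), $J(f)\gtrsim j^{-2-3\tau}m^{-(1+\sigma)/\gamma}$. ∎

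### D.3 Statistical lower bound: part (ii)

This is the standard Assouad argument (Tsybakov, 2009, Chapter 2), included for completeness. Take $q_0=\rho$. Split $(0,1)^d$ into $K=h^{-d}$ cubes, where $1/h$ is an integer, and use their bumps with $v_l=e_l$. For $\omega\in\{\pm1\}^K$ let

$$f_\omega=\eta\sum_l\omega_le_l,\qquad K\eta^2=h^{2\beta(d+2)}.$$

Then $\|f_\omega\|\le1$, so $p_{f_\omega}\asymp\rho$. Under each $p_{f_\omega}$, the operator $C$ is diagonal with entries of order $h^{d+2}$. Hence (C) holds with a uniform $R$.

Suppose $f$ and $f'$ are two of these functions that differ only in coordinate $l$. Taylor's formula for the log-partition function gives

$$\mathrm{KL}(p_f\|p_{f'})=\int_0^1(1-s)\operatorname{Var}_{p_{f+s(f'-f)}}(f'-f)\,ds\lesssim\eta^2\!\int\phi_l^2\,\rho\lesssim h^{(2\beta+2)(d+2)} .$$

Choose $h^{d+2}\asymp n^{-\theta}$, small enough that $n$ times this divergence is at most $\frac12$. By Pinsker's inequality, the two sample laws are then within $\frac12$ in total variation.

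For uniformly random $\omega$, the sign of $\langle\tilde f,e_l\rangle$ therefore differs from $\omega_l$ with probability at least $\frac14$. So for some $\omega$, the expected fraction of wrong signs is at least $\frac14$. This fraction is then at least $\frac18$ with probability at least $\frac17$. On that event,

$$\|\tilde f-f_\omega\|^2\ge K\eta^2/8\gtrsim n^{-2\beta\theta},\qquad J(\tilde f)\gtrsim h^{d+2}K\eta^2\gtrsim n^{-(2\beta+1)\theta}.\qquad∎$$

### D.4 Uniform sampling: part (iii)

For $l\ge1$, use the bump on the unit cube $(2^l,2^l+1)\times(0,1)^{d-1}$, with $v_l=e_l$. Its energy $\mu_l$ and the $\rho$-mass of its cube are both of order $2^{-l\tau}$. The target $f_0=\sum_ll^{-1}\mu_l^\beta e_l$ satisfies (C) with $R=2$.

Let $l$ be the first index whose cube has mass at most $1/(2m)$. Then $\mu_l\gtrsim1/m$ and $l\lesssim\log(2m)$. With probability at least $\frac12$, none of $X_1,\dots,X_m$ falls in that cube. On that event, every $m$-point function $f$ based on these points has $\langle f,e_l\rangle=0$, and so

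$$J(f)\ge\tfrac12\,l^{-2}\mu_l^{2\beta+1}\gtrsim \frac{m^{-2\beta-1}}{\log^2(2m)}.\qquad∎$$
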